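\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bA}{\mathbf{A}}

\begin{document}

\title{\Large\bf The sparse spiked Wigner model on the line and in the plane:\\ The width of a rounded first-order transition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For sparse priors, the replica formula of the spiked Wigner model has a first-order transition at which the optimal estimation error jumps. We determine how sharp this transition remains when the observations have finite range, with $n$ variables at each site of $\Z$ or $\Z^2$. For Bernoulli and sparse Rademacher priors of small enough density, and for large $n$, the jump is spread over a window of signal-to-noise ratios of width $\Theta(1/n)$ on the line and $\exp(-\Theta(n^{2/3}))$ in the plane. The upper bound on the width rests on a local bound for the Franz--Parisi potential. The lower bound follows from a modulus of continuity valid for every bounded prior. Its proof uses neither symmetry nor correlation inequalities, and it applies to general finite-range planar spin systems with a bounded observable coupled to a Gaussian random field of strength $\varepsilon$. There it bounds the effect of boundary conditions on the spatial average of the observable, in a box of side $L$, by $C\varepsilon^{-1/2}(\log L)^{-3/8}$. This is a quantitative Aizenman--Wehr theorem with the optimal length scale $\exp(C\varepsilon^{-4/3})$.
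\end{abstract}

\section{Introduction}

In the spiked Wigner model one observes all pairwise products of the entries of a signal through Gaussian noise. If the entries are i.i.d.\ from a prior $P$ and $\lambda$ is the signal-to-noise ratio, the limiting free entropy is the replica formula
\[
\sup_{q\ge0}\Big\{\psi(\lambda q)-\frac{\lambda q^2}{4}\Big\},\qquad
\psi(r)=\E\log\int e^{\sqrt r zx+rxx^*-rx^2/2}\,\mathrm dP(x),
\]
where $z\sim\mathcal N(0,1)$ and $x^*\sim P$ are independent \cite{BDM,LM,EK}. For sparse priors the maximizer jumps as $\lambda$ increases, and so does the error of the best estimator. This jump is a feature of a model in which every variable is compared with every other. We ask what remains of it when each variable is compared with a large but fixed number of neighbors.

Let $d\in\{1,2\}$. Each site $v\in\Z^d$ carries a vector $x^*_v\in\R^n$, and all entries are i.i.d.\ from a prior $P$ of bounded support. Let $B=\{0,1\}^d$. For $a\in\Z^d$ we call $a+B$ the \emph{cell} $a$, and we write $x_{a+B}\in\R^{2^dn}$ for the concatenation of the vectors in it. Every cell provides one spiked matrix:
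\begin{equation}\label{model}
Y_a=\beta X_a(x^*)+W_a,\qquad X_a(x):=\frac{x_{a+B}\,x_{a+B}^\top}{2^dn},\qquad \beta:=\sqrt{\frac{n\lambda}{2}} .
\end{equation}
The $W_a$ are independent matrices with i.i.d.\ $\mathcal N(0,1)$ entries. Only the symmetric part of $Y_a$ is informative, so this is a banded, or spatially coupled, spiked Wigner model. It is normalized so that spatially constant overlaps give the potential above. With $X_a^*=X_a(x^*)$ and the Frobenius norm, let
\[
q_n(\lambda):=\E\big\|\E[X_0^*\,|\,Y]\big\|^2,\qquad Y=(Y_a)_{a\in\Z^d}.
\]
This function is nondecreasing, and the minimal mean squared error for $X_0^*$ is $\E\|X_0^*\|^2-q_n(\lambda)$. If $P$ has unit second moment, the error is $1-q_n(\lambda)+O(1/n)$.

Call $P$ \emph{$\rho$-sparse} if it puts mass $1-\rho$ at $0$ and mass $\rho$ on $\{\pm\rho^{-1/2}\}$, split in any way. For small $\rho$, the error in the mean-field Bernoulli and sparse Rademacher models falls from nearly $1$ to nearly $0$ close to $\lambda_*:=4\rho\log(1/\rho)$; see \cite{LKZ,BMR}. Our main result gives the width of this fall at finite range.

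\begin{theorem}\label{main}
For every $\delta\in(0,1/2)$ there is $\rho_0>0$ such that the following holds for every $\rho$-sparse prior with $\rho\le\rho_0$. There are $c,C,n_0>0$, depending on $P$ and $\delta$, such that for $n\ge n_0$ the interval
$I_n=\{\lambda:\delta\le q_n(\lambda)\le1-\delta\}$ lies in $[(1-\delta)\lambda_*,(1+\delta)\lambda_*]$, and its length $w_n$ satisfies
\[
\frac cn\le w_n\le\frac Cn\quad\text{if }d=1,\qquad\qquad e^{-Cn^{2/3}}\le w_n\le e^{-cn^{2/3}}\quad\text{if }d=2 .
\]
\end{theorem}

The lower bounds do not depend on sparsity. Set
\[
\alpha_1(\ell):=\sqrt\ell,\qquad\alpha_2(\ell):=(\log\ell)^{3/4}.
\]

\begin{theorem}\label{modulus}
Let $P$ have bounded support and let $0<\lambda_0<\lambda_1$. There is $C=C(P,\lambda_0,\lambda_1)$ such that for all $n\ge1$ and all $\lambda,\lambda'\in[\lambda_0,\lambda_1]$ with $0<|\lambda-\lambda'|\le1/4$,
\[
|q_n(\lambda)-q_n(\lambda')|^2\le\frac{C\sqrt n}{\alpha_d(1/|\lambda-\lambda'|)} .
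\]
\end{theorem}

Nor do they depend on the Bayesian structure. Consider spins on $\Z^2$ with values in a compact metric space, a fixed single-spin probability measure, and Gibbs weights
\[
\exp\Big\{\beta\sum_a\big(\varphi_a(x)+\varepsilon g_af_a(x)\big)\Big\},
\]
where $\beta>0$ is now arbitrary and the $g_a$ are i.i.d.\ $\mathcal N(0,1)$. The pairs $(\varphi_a,f_a)$ are the translates by $a$ of i.i.d.\ (possibly deterministic) pairs of continuous functions of the spins within distance $R$ of the origin. They are independent of $g$. Let $\langle\cdot\rangle^{\tau}$ be the Gibbs average in $Q_L=\{0,\dots,L-1\}^2$ with boundary condition $\tau$.

\begin{theorem}\label{AW}
Assume $\|f_a\|_\infty\le1$ and $\E\|\varphi_a\|_\infty^2\le1$. For all $\beta>0$, $\varepsilon\in(0,1]$ and $L\ge2$,
\[
\E\,\sup_{\tau,\tau'}\Big|\frac1{L^2}\sum_{a\in Q_L}\big(\langle f_a\rangle^{\tau}-\langle f_a\rangle^{\tau'}\big)\Big|\le\frac{C_R}{\varepsilon^{1/2}(\log L)^{3/8}} .
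\]
\end{theorem}

The right side is small once $L\ge\exp(C\varepsilon^{-4/3})$ with $C$ large. This scale cannot be lowered in general, because it is the correlation length of the random-field Ising model at low temperature \cite{DW,DZ}. The theorem covers, for instance, Potts models with Gaussian random fields or Gaussian random bonds.

\section{Comment on the existing results}

Spatial coupling on a ring was used by Barbier et al.\ \cite{BDM} to prove the replica formula. There the block size tends to infinity first, which hides the window studied here. Krzakala and Zdeborov\'a \cite{KZ} raised the question of first-order transitions in finite-dimensional Bayes-optimal models, in connection with the glass transition.

That disorder rounds first-order transitions in low dimension was predicted by Imry and Ma \cite{IM} and Imry and Wortis \cite{IW}, and proved by Aizenman and Wehr \cite{AW}. For general planar systems, the best rate we know of is due to Dario, Harel and Peled \cite{DHP}, who bound the supremum in Theorem~\ref{AW} by a multiple of $(\log\log L)^{-1/4}$ with high probability. Much more is known for the random-field Ising model, which is monotone. Correlations decay exponentially at fixed $\varepsilon$ \cite{DX,AHP}, and Ding and Wirth \cite{DW} found the scale $\exp(\Theta(\varepsilon^{-4/3}))$. They traced the exponent to the $(\log\ell)^{3/4}$ law of Leighton and Shor \cite{LS}. Ding and Zhuang \cite{DZ} showed that order persists below this scale at low temperature, for the Potts model as well. Their argument, like its extension in \cite{CZLZ}, uses a symmetry that exchanges the phases.

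In the model \eqref{model}, an interface costs order $n$ per unit length and the disorder has size $\sqrt n$ per site. This suggests $\varepsilon=n^{-1/2}$, and hence the exponent $2/3$. However, the posterior is a spin glass to which the FKG inequality does not apply, and no symmetry relates its informative and uninformative phases. We use two arguments in place of these properties.

For the lower bound we \emph{plant} a favorable interface in the disorder instead of searching for one. Planting with strength $\kappa$ changes the law of the disorder only at order $\kappa^2$, while convexity gives a gain of order $\kappa$ in free entropy if two phases are available. The multiscale shape of the interface comes from \cite{LS,DW}.

For the upper bound we follow El Alaoui and Krzakala \cite{EK} in applying Guerra's interpolation \cite{G} to the Franz--Parisi potential \cite{FP}, here with one overlap per site. This gives the cost of an interface. To show that no region in a single phase is unusually favorable, we cover the whole space with such regions taken from independent samples. That step uses a form of Shearer's entropy inequality \cite{CGFS}, and the idea of \cite{DZ} of applying chaining to the free entropy of a modified disorder. We prove the upper bound for sparse priors only. Whether it holds at every jump of the replica formula is left open.

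\section{Proof of the theorems}

We work on the torus $\Lambda=(\Z/L\Z)^d$ with the $\ell^\infty$ distance. For $A\subseteq\Lambda$, let $A^k$ be its $k$-neighborhood, and let $\partial A$ be the set of points of $A$ at distance one from $A^c$. For a function $f$ on the sites, $f_{[a]}$ is its average over the cell $a$. The posterior of the model \eqref{model} on $\Lambda$ has weights $e^{-\sum_aH_a(x)}$ relative to the prior, where
\[
-H_a(x):=\beta\,Y_a\cdot X_a(x)-\frac{\beta^2}2\|X_a(x)\|^2 .
\]
Let $x$ be a sample from the posterior, and put
\[
R_v:=\frac{x_v\cdot x_v^*}{n},\qquad r_a:=R_{[a]}^2=X_a(x)\cdot X_a^* .
\]
The Nishimori property says that $x$ and $x^*$ are i.i.d.\ given $Y$. The next lemma relates the torus to $\Z^d$. All lemmas are proved in Section~\ref{lemmas}.

\begin{lemma}\label{finite}
Let $P$ be bounded and $L\ge8$. There are a function $\zeta_L(\lambda)\ge0$ and nonempty sets $\Delta,\Delta'\subseteq\Lambda$ such that
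\[
\int_0^{\lambda_1}\zeta_L\,\mathrm d\lambda\le\frac{C'}L,\qquad|\E r_0-q_n|\le\zeta_L,\qquad
\frac1{|\Delta||\Delta'|}\sum_{a\in\Delta,\,a'\in\Delta'}\Cov(r_a,r_{a'})\le C'\sqrt{\zeta_L},
\]
where $C'$ depends only on $P$ and $\lambda_1$.
\end{lemma}

\subsection{The lower bound}

Consider two spin systems $i=1,2$ on $\Lambda$, with the same i.i.d.\ reference measure and weights $\exp\sum_a(\varphi_a^i+g_af_a^i)$. The random functions $\varphi^i_a,f^i_a$ depend on the spins within distance $R$ of $a$. They have a translation-invariant law and are independent of the standard Gaussian field $g$.

\begin{proposition}\label{compare}
Let $0<\sigma\le\tau$, $0<w\le1/2$ and $L\ge4/w$. Assume
\[
\|f_a^i\|_\infty\le\sigma,\qquad\E\|\varphi_a^i\|_\infty\le\tau,\qquad\E\|\varphi_a^1-\varphi_a^2\|_\infty+\E\|f_a^1-f_a^2\|_\infty\le\tau w .
\]
Then $m_i:=\sigma^{-1}\E\langle f^i_0\rangle_i$ satisfy
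$(m_1-m_2)^2\le C_R\,\tau/(\sigma\,\alpha_d(1/w))$.
\end{proposition}

The planted interface is provided by the following lemma, in which $c,C,\ell_0$ are absolute constants.

\begin{lemma}\label{plant}
Let $\ell\ge\ell_0$, $L\ge4\ell$ and $\kappa\in(0,1]$. There are a number $S\ge c\,\alpha_d(\ell)\ell^{d-1}$, and a random set $A\subseteq\Lambda$ and random field $b\in[-1,1]^\Lambda$ jointly independent of $g$, such that
\[
|A|\le C\ell^d,\qquad\E|\partial A|\le C\ell^{d-1},\qquad\E\sum_{a\in A}b_a=-\E\sum_{a\notin A}b_a=\frac{\kappa S}2 .
\]
Moreover, $g+b$ can be coupled with a standard Gaussian field $g'$ so that $\E\|g+b-g'\|_1\le\kappa^2S$.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{compare}]
We may assume $m_2>m_1$. Since $|m_i|\le1$, we may also assume $\ell:=1/w\ge\ell_0$. Let $Z_i(g)$ be the partition functions. For a deterministic $b\in[-1,1]^\Lambda$ let
\[
F_i(b):=\E\log Z_i(g+b)-\E\log Z_i(g).
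\]
By convexity and translation invariance, $F_i(b)\ge\sigma m_i\sum_ab_a$.

For a deterministic set $A$, define $F_i(A,b)$ in the same way, keeping only the terms $a$ whose $R$-neighborhood lies in $A$. It depends only on the restriction of $b$ to $A$, and vanishes when this restriction does. Deleting one term changes an expected log-partition function by at most $3\tau$. Switching one term from system $1$ to system $2$ changes it by at most $2\tau w$. Hence
\[
|F_i(b)-F_i(A,b)-F_i(A^c,b)|\le C_R\tau|\partial A|,\qquad|F_1(A,b)-F_2(A,b)|\le4\tau w|A| .
\]
We apply the first bound to $b$, $b\one_A$ and $b\one_{A^c}$, and obtain
\begin{align*}
F_1(b)&\ge F_2(b\one_A)+F_1(b\one_{A^c})-C_R\tau(|\partial A|+w|A|)\\
&\ge\sigma m_2\sum_{a\in A}b_a+\sigma m_1\sum_{a\notin A}b_a-C_R\tau(|\partial A|+w|A|).
\end{align*}
Now average over the pair $(A,b)$ of Lemma~\ref{plant}. The function $\log Z_1$ is $\sigma$-Lipschitz for the $\ell^1$ norm, so the coupling gives $\E F_1(b)\le\sigma\kappa^2S$. Therefore
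\[
\sigma S\Big(\frac\kappa2(m_2-m_1)-\kappa^2\Big)\le C_R\tau\ell^{d-1}.
\]
Take $\kappa=(m_2-m_1)/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{modulus}]
Let $M=M(P)>0$ bound $\|X_a(x)\|$. Given $x^*$, write $W_a=g_aX_a^*/M+W_a'$, where $W_a'$ is Gaussian with covariance $\mathrm{Id}-X_a^*\otimes X_a^*/M^2$ and independent of $g$. Then $-H_a=\varphi_a+g_af_a$ with
\[
f_a=\frac{\beta r_a}M,\qquad\varphi_a=\beta^2r_a-\frac{\beta^2}2\|X_a(x)\|^2+\beta\,W_a'\cdot X_a(x).
\]
We have $\E\sup_x|W'_a\cdot X_a(x)|\le M\E(\|W_a\|_{\rm op}+|g_a|)\le C\sqrt n$. So Proposition~\ref{compare} applies to any two values $\lambda,\lambda'\in[\lambda_0/2,2\lambda_1]$ at distance $w\le1/2$, with $\sigma$ of order $\sqrt n$ and $\tau$ of order $n$. Since $\E\langle f_0\rangle=\beta\E r_0/M$, this gives the claimed inequality for $\E r_0$ in place of $q_n$, on all large tori. By Lemma~\ref{finite}, $\E r_0\to q_n$ almost everywhere along a subsequence $L\to\infty$. The inequality thus holds for $q_n$ on a set of full measure, and everywhere by monotonicity.
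\end{proof}

\begin{proof}[Proof of Theorem~\ref{AW}]
We may assume that $L$ is large in terms of $R$. For $|s|\le1$, replace $\varphi_a$ by $\varphi_a+sf_a$ for $a\in Q_L$. Let $p^\tau(s)$ be the log-partition function formed from the terms with $a$ within distance $R$ of $Q_L$, divided by $\beta L^2$. Let $p(s)$ be the expectation of the analogous quantity, per site, on the torus of side $4L$ with the field $s$ applied everywhere. Deleting the terms near the boundary of $Q_L$, or of the sixteen copies of $Q_L$ that tile the torus, and using the Efron--Stein inequality, we get
\[
\E\sup_\tau|p^\tau(s)-p(s)|\le C_R/L .
\]
These functions are convex, and $(p^\tau)'(0)$ is the spatial average of $\langle f_a\rangle^\tau$. So for $s>0$ the left side of the theorem is at most $p'(s)-p'(-s)+C_R/(sL)$. Take $s=L^{-1/2}$ and apply Proposition~\ref{compare} to the fields $\pm s$, with parameters $(\sigma,\tau,w)=(\beta\varepsilon,2\beta,s)$.
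\end{proof}

\subsection{The upper bound}

From now on $P$ is $\rho$-sparse, $h:=\rho\log(1/\rho)$, and $\lambda=4h(1+\theta)$ with $|\theta|\le\epsilon$. The torus has side $\ell$, the largest integer with
\[
\alpha_d(\ell)\le\eta\sqrt n .
\]
Here $\epsilon,\eta\in(0,1)$ are small. We always take $\rho$ small in terms of $\epsilon$, and $n$ large in terms of all other parameters. Note that $\log(n|\Lambda|)=O(n^{2/3})$. Constants $c,C$ are absolute. Constants $C'$ may depend on all parameters except $\eta$ and $n$. Terms $o(\cdot)$ refer to $n\to\infty$ and are uniform in $\theta$. Define
\[
\mu_v:=\min(|R_v|,1),\qquad\chi_v:=\one\{\mu_v\ge1/2\},\qquad t_v:=|\mu_v-\chi_v|,\qquad\nu_a:=\min(|R_{[a]}|,\mu_{[a]})^2 .
\]
The variable $\chi_v$ is the phase at $v$. We will show that the torus is essentially in a single phase.

\begin{proposition}\label{rigid}
For every $\gamma\in(0,1/4)$ there are $\epsilon\in(0,\gamma)$ and $\rho_0>0$ such that, for every $\rho$-sparse prior with $\rho\le\rho_0$, there is $\eta>0$ for which the following hold for all large $n$ and all $|\theta|\le\epsilon$.
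\begin{itemize}
\item[(a)] $\E(r_0-\chi_0)^2\le C\epsilon^2$.
\item[(b)] $\E\chi_0\le C\epsilon$ if $\theta\le-\epsilon/2$, and $\E\chi_0\ge1-C\epsilon$ if $\theta\ge\epsilon/2$.
\item[(c)] $\P(\chi_u\ne\chi_v)\le4\gamma$ for all $u,v\in\Lambda$.
\end{itemize}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{main}]
Let $\gamma$ be a small multiple of $\delta$. By Lemma~\ref{finite}, each of the ranges $\theta\in[-\epsilon,-\epsilon/2]$ and $\theta\in[\epsilon/2,\epsilon]$ contains a point where $\zeta_\ell=o(1)$. By (a) and (b), $q_n<\delta$ at the first point and $q_n>1-\delta$ at the second. This locates $I_n$. By Theorem~\ref{modulus}, $q_n$ is continuous and $(1-2\delta)^2\le C'\sqrt n/\alpha_d(1/w_n)$, which is the lower bound on $w_n$.

For $\lambda\in I_n$ we have $|\E\chi_0-q_n|\le C\epsilon+\zeta_\ell$. So by (a) and (c), for all $a,a'$,
\[
\Cov(r_a,r_{a'})\ge\E\chi_0\,(1-\E\chi_0)-C\gamma\ge\delta/4-\zeta_\ell .
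\]
Lemma~\ref{finite} now gives $\zeta_\ell\ge1/C'$ throughout $I_n$, and then $w_n\le C'/\ell$. Finally, $\ell=\lfloor\eta^2n\rfloor$ if $d=1$, and $\ell=\lfloor\exp(\eta^{4/3}n^{2/3})\rfloor$ if $d=2$.
\end{proof}

To prove Proposition~\ref{rigid} we attach a free entropy to each phase. For $A\subseteq\Lambda$, let
\begin{align*}
G^-(A)&:=\log\sum_{x'}P(x')\,e^{-\sum_{a\in A}H_a(x')},&c^-_a&:=-H_a(x^*),\\
G^+(A)&:=-\log\P(x_A^*\,|\,Y,x^*_{A^c}),&c^+_v&:=-\log P(x_v^*),
\end{align*}
where $P$ also denotes product priors. Put $\iota^\pm(A):=\sum_{v\in A}c_v^\pm-G^\pm(A)$. By Bayes' rule $\iota^-(\Lambda)=\iota^+(\Lambda)$, and the mean of this variable is the mutual information, which we write as $\mathcal I|\Lambda|$. Since $\E G^\pm(\Lambda)\ge0$,
\begin{equation}\label{trivial}
\mathcal I\le\E c_0^+\le nh(1+\epsilon^2),\qquad\mathcal I\le\E c_0^-=nh(1+\theta)+o(n).
\end{equation}
We record atypical norms in $e_v^*:=|\,\|x_v^*\|^2/n-1|$ and $e_v:=e_v^*+|\,\|x_v\|^2/n-1|$. For a $\rho$-sparse prior $|R_v|\le\|x^*_v\|^2/n$, so that
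\begin{equation}\label{trunc}
|R_v|\le\mu_v+e_v^*,\qquad0\le r_a-\nu_a\le C'e^*_{[a]} .
\end{equation}

The first ingredient is the local Franz--Parisi bound. Let $V$ be a set of sites, $M$ a set of cells contained in $V$, and $m\in\R^V$. Define
\[
Z_{V,M}(m):=\sum_{x'_V}P(x'_V)\,\one\{x'_v\cdot x_v^*=nm_v\ \ \forall v\in V\}\,e^{-\sum_{a\in M}H_a(x')} .
\]

\begin{proposition}[Interpolation bound]\label{FPbound}
Fix $x^*$ and an attainable $m$, and compute $\mu,\nu$ from $m$ in place of $R$. Then
\[
\E_W\log Z_{V,M}(m)\le nh\Big[(1+\theta)\sum_{a\in M}\nu_a-\sum_{v\in V}\mu_v+\epsilon^2|V|\Big]+C'n\sum_{v\in V}e_v^* .
\]
\end{proposition}

We use it to split the information into two regions and an interface. Let $A^-,A^+$ be random sets which are functions of $(R_v)$ and lie at distance at least $2$ from each other. Put
\[
\Gamma:=\Lambda\setminus(A^-\cup A^+),\qquad V:=\Lambda\setminus\big((A^-+B)\cup A^+\big)\subseteq\Gamma .
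\]
The cells fall into four classes: those in $A^-$, the set $N$ of cells meeting $A^+$, the set $M$ of cells contained in $V$, and the set $S$ of all others. Note that $M\cup S\subseteq\Gamma$.

\begin{proposition}[Cutting]\label{cut}
In this setting,
\begin{align*}
\mathcal I|\Lambda|\ge{}&\E\iota^-(A^-)+\E\iota^+(A^+)-o(n)(\E|\Gamma|+1)\\
&+nh\,\E\Big[(1+\theta)\Big(\sum_{a\in M}(1-\nu_a)+\sum_{a\in S}(1-2\nu_a)\Big)+\sum_{v\in V}\mu_v-\epsilon^2|\Gamma|\Big].
\end{align*}
\end{proposition}

The last ingredient says that each region carries at least its share of the information. The error is expressed through the prices of removing a cell and of revealing a site,
\[
\pi_a^-:=4nh\,\mu_{[a]}+C'ne_{[a]},\qquad\pi_v^+:=nh\big(\epsilon+4(1-\mu_v)+2e_v\big).
\]

\begin{proposition}[Patching]\label{patch}
Let the random set $A$ be a translation-equivariant function of $(R_v)$, with $\P(0\in A)\ge\gamma$. For either sign and any fixed integer $J\ge1$,
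\begin{align*}
\E\iota^\pm(A)\ge\mathcal I\,\E|A|&-\frac C{\gamma^2}\Big[\E\sum_{v\in\partial A}\pi_v^\pm+\E|\partial A|\Big(\E[\pi^\pm_0\one_{0\in A}]+J(1-\gamma)^{J-1}\E\pi_0^\pm\Big)\Big]\\
&-\big(C'\eta+o(1)\big)\,n\,\big(\E|\partial A|+\ell^{d-1}\big).
\end{align*}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{rigid}]
Let $D$ be the set of cells on which $\chi$ is not constant. Since $\mu_{[a]}(1-\mu_{[a]})$ is the average of $\mu_u(1-\mu_v)$ over $u,v\in a+B$,
\begin{equation}\label{peierls}
\mu_{[a]}-\nu_a\ge\mu_{[a]}(1-\mu_{[a]})\ge c\,(t_a+\one_{a\in D}).
\end{equation}
Proposition~\ref{cut} with $A^\pm=\emptyset$, combined with \eqref{trivial}, gives
\[
\E(\mu_{[0]}-\nu_0)+\theta_+\E(1-\nu_0)+\theta_-\E\nu_0\le3\epsilon^2,
\]
where $\theta_\pm$ are the positive and negative parts of $\theta$. Hence
\begin{equation}\label{apriori}
\E t_0+\P(0\in D)+\E|\nu_0-\chi_0|\le C\epsilon^2 .
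\end{equation}
Together with \eqref{trunc}, these two displays prove (a) and (b).

Claim (c) is trivial unless both values of $\chi_0$ have probability at least $2\gamma$, so we assume this. Let $E_j:=\E|D|+\E\sum_{v\in D^j}t_v$, and let $\kappa>0$ be small. We have $\E|D|\le E_j\le2(2j+1)^d\E|D|$. So there are $K=K(\kappa)$ and $2\le k\le K$ with $E_{k+2}\le(1+\kappa)E_{k-2}$. Writing $\mathcal E:=E_{k-2}$ and $\mathcal L:=D^{k+2}\setminus D^{k-2}$, this reads
\begin{equation}\label{layer}
\E\sum_{v\in\mathcal L}t_v\le\kappa\,\mathcal E .
\end{equation}
Take $A^+=\{\chi=1\}\setminus D^k$ and $A^-=\{\chi=0\}\setminus D^k$, so that $\Gamma=D^k$. Adjacent sites share a cell, so these sets are at distance at least $2$. Also $\E|\Gamma|$ and $\E|\partial A^\pm|$ are at most $CK^d\mathcal E$. By \eqref{apriori}, $\P(0\in A^\pm)\ge\gamma$ if $\epsilon$ is small in terms of $K$ and $\gamma$.

\emph{The cost of the interface.} We use three geometric facts.
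\begin{itemize}
\item $M\supseteq D^{k-2}$, since $A^+$ and $A^-+B$ avoid $D^{k-1}$.
\item A cell $a\in S$ meets $A^-+B$, so $a$ is at distance exactly $k$ from $D$. The cell lies in $\mathcal L$ and has $\chi=0$ throughout. Thus $\sum_S\nu_a\le\sum_{\mathcal L}t_v$.
\item A cell in $N$ has $\chi=1$ throughout, and its sites outside $A^+$ lie in $V\cap\mathcal L$.
\end{itemize}
Let $\tilde\mu$ equal $1$ on $A^+$, $\mu$ on $V$ and $0$ elsewhere. By the third fact,
\[
|A^+|+\sum_{V}\mu_v=\sum_a\tilde\mu_{[a]}\ge\sum_M\mu_{[a]}+|N|-\sum_{\mathcal L}t_v .
\]
Moreover $|M|+|S|+|N|-|A^+|=|\Gamma|$. So the bracket in Proposition~\ref{cut} is at least
\[
(1-C\epsilon)|\Gamma|+\sum_M(\mu_{[a]}-\nu_a)-3\sum_{\mathcal L}t_v .
\]
By \eqref{peierls} and \eqref{layer}, its mean is at least $\E|\Gamma|+(c-3\kappa-CK^d\epsilon)\mathcal E$.

\emph{The two regions.} Points of $\partial A^\pm$ are at distance $k+1$ from $D$, so their cells lie in $\mathcal L$ and $\chi$ is constant on each of them. By \eqref{layer} and the estimate \eqref{local} below,
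\[
\E\sum_{\partial A^\pm}\pi_v^\pm\le Cnh(\kappa+K^d\epsilon)\mathcal E+o(n)(\mathcal E+1).
\]
By \eqref{apriori}, $\E[\pi_0^\pm\one_{0\in A^\pm}]\le Cnh\epsilon$. Clearly $\E\pi_0^\pm\le Cnh$.

We insert Proposition~\ref{patch} into Proposition~\ref{cut}. The volume terms cancel, up to $\mathcal I\,\E|\Gamma|\le nh(1+\epsilon^2)\E|\Gamma|$. What remains is
\[
\Big[c-\frac C{\gamma^2}\Big(\kappa+K^dJ(1-\gamma)^{J-1}+K^d\epsilon\Big)\Big]\mathcal E\le\big(C'\eta+o(1)\big)\big(\mathcal E+\ell^{d-1}\big).
\]
Choose $\kappa$ (which fixes $K$), then $J$, then $\epsilon$, so that the bracket is at least $c/2$. These choices depend only on $\gamma$. After fixing the prior, choose $\eta$ so small that $\E|D|\le\mathcal E\le\gamma\ell^{d-1}$ for large $n$. Then $\chi$ changes across a given lattice edge with probability at most $\gamma/\ell$. Any two sites are joined by a path of at most $2\ell$ edges, and (c) follows.
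\end{proof}

The three remaining propositions use the following lemmas. The first transfers estimates from deterministic sets to random ones. We write $\Ent$ for Shannon entropy, and call $Z$ \emph{$v$-subgaussian} if $\E e^{tZ}\le e^{vt^2}$ for all $t\in\R$.

\begin{lemma}\label{select}
Let $(Z_\xi)$ be a finite family of random variables, and let $\Xi$ be any random index.
If $\E e^{Z_\xi}\le1$ for all $\xi$, then $\E Z_\Xi\le\Ent(\Xi)$.
If each $Z_\xi$ is $v_\xi$-subgaussian, then $\E Z_\Xi\le2\sqrt{\E v_\Xi\,\Ent(\Xi)}$.
\end{lemma}

We write $Z\preceq Z'$ when $\E e^{Z-Z'}\le1$. The disorder is the i.i.d.\ field $\omega_v=(x_v^*,W_v)$. Given a total order on $\Lambda$ and $v\in A$, put $\nabla_vG(A):=G(A_{\le v})-G(A_{<v})$.

\begin{lemma}\label{props}
Let $(G,c,\pi)$ stand for $(G^-,c^-,\pi^-)$ or $(G^+,c^+,\pi^+)$. The following hold for deterministic sets.
\begin{itemize}
\item[(i)] $G(A)$ depends only on $\omega$ in $A^1$, and $G(A\cup A')=G(A)+G(A')$ if $\operatorname{dist}(A,A')\ge2$.
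\item[(ii)] $G(A)\preceq G(\Lambda)$.
\item[(iii)] $\sum_{v\in T}\nabla_vG(A)\preceq\sum_{v\in T}\nabla_vG(A')$ for $T\subseteq A\subseteq A'$ and any order.
\item[(iv)] $G(\Lambda)-G(\Lambda\setminus T)\preceq\sum_{v\in T}\pi_v$.
\item[(v)] The change in $G(\Lambda)$ when $\omega$ is resampled on $T$ is $C'n|T|$-subgaussian. So is $\sum_{v\in T}\pm(c_v-\E c_v)$, for any signs.
\end{itemize}
\end{lemma}

A set can be described by listing its points, or by listing its boundary edges and one more bit. So every random set $T$ satisfies
\begin{equation}\label{entropy}
\Ent(T)\le Cn^{2/3}\big(\E|\partial T|+1\big)\le Cn^{2/3}\big(\E|T|+1\big).
\end{equation}
The $e_v^*$ are i.i.d.\ with mean $O(n^{-1/2})$, and are $C'/n$-subgaussian once centered. The same holds with $x$ in place of $x^*$. Lemma~\ref{select} therefore gives, for every random set $T$,
\begin{equation}\label{local}
n\E\sum_{v\in T}e_v+\Big|\E\sum_{a\in T}(c_a^--\E c_0^-)\Big|=o(n)\,(\E|T|+1).
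\end{equation}
The next lemma is what fixes the size of the torus.

\begin{lemma}\label{chain}
Let $\Psi(\bA)$ be random variables indexed by $J$-tuples $\bA=(A_1,\dots,A_J)$ of subsets of $\Lambda$, with $\Psi(\emptyset,\dots,\emptyset)=0$. Assume that $\Psi(\bA)-\Psi(\bA')$ is $\sum_j|A_j\triangle A_j'|$-subgaussian. Then for any random tuple,
\[
\E\Psi(\bA)\le C_J\,\alpha_d(\ell)\Big(\sum_j\E|\partial A_j|+\ell^{d-1}\Big).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{FPbound}]
On the constraint set, the signal part of $-\sum_MH_a$ is the constant $\frac{n\lambda}2\sum_Mm_{[a]}^2$. Put $q_a=\sqrt{\nu_a}$ and $s_v=2^{-d}\lambda\sum_{a\in M:\,v\in a+B}q_a\le\lambda$. Let $\phi(t)$ be the expected constrained log-partition function with exponent
\[
\sum_{a\in M}\Big(\sqrt t\,\beta W_a\cdot X_a(x')-\frac{t\beta^2}2\|X_a(x')\|^2\Big)+\sum_{v\in V}\Big(\sqrt{(1-t)s_v}\,z_v\cdot x'_v-\frac{(1-t)s_v}2\|x'_v\|^2\Big),
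\]
where the $z_v$ are independent standard Gaussian vectors. Let $R^{12}$ be the overlap field of two replicas. Gaussian integration by parts gives
\[
\phi'(t)=-\frac{n\lambda}4\sum_{a\in M}\E\big\langle(R^{12}_{[a]}-q_a)^2-q_a^2\big\rangle_t\le\frac{n\lambda}4\sum_M\nu_a .
\]
At $t=0$ we bound the indicator at $v$ by $\exp\{(s_v/2+h)(\pm x'_v\cdot x_v^*-n|m_v|)\}$, with the sign of $m_v$. The sum then factorizes over coordinates. A coordinate where $x^*$ vanishes contributes at most $0$, by Jensen's inequality. Each of the $\rho\|x_v^*\|^2$ other coordinates at $v$ contributes at most
\[
\E\log\big(1+\rho\,e^{\sqrt{\lambda/\rho}\,|z|+h/\rho}\big)\le1+\sqrt{\lambda/\rho}\le\epsilon^2h/\rho,
\]
because $\rho e^{h/\rho}=1$ and $\rho$ is small. Also $\sum_Vs_v|m_v|=\lambda\sum_Mq_a|m|_{[a]}\ge\lambda\sum_M\nu_a$. Hence
\[
\phi(0)\le-\frac{n\lambda}2\sum_M\nu_a-nh\sum_V\mu_v+\epsilon^2nh\sum_V(1+e_v^*).
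\]
Add the three contributions, and use \eqref{trunc} to replace $m_{[a]}^2$ by $\nu_a$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{cut}]
Let $\Omega=V\cup(S+B)$, which is disjoint from $A^+$, and let $\Xi=(A^-,A^+,(R_v)_{v\in\Omega})$. Each $R_v$ takes at most $2n+1$ values. So by \eqref{entropy}, $\Ent(\Xi)\le Cn^{2/3}(\E|\Gamma|+1)$.

For a fixed value $\xi=(A^-,A^+,m)$, write $O=\Lambda\setminus A^+$ and define a probability distribution
\[
Q_\xi(x')=\P(x'_{A^+}\,|\,Y,x'_O)\cdot\frac1{Z_\xi}P(x'_O)\,\one\{x'_v\cdot x_v^*=nm_v\ \ \forall v\in\Omega\}\,e^{-\sum_{a\notin N}H_a(x')} .
\]
Here $Z_\xi$ normalizes the second factor, which depends only on $x'_O$. We set $Q_\xi=0$ if the constraint cannot be met. Since $x$ has law $\P(\cdot\,|Y)$ given $\omega$, we have $\log Q_\xi(x)\preceq\log\P(x|Y)$. Lemma~\ref{select} gives
\[
-\E\log\P(x|Y)\le-\E\log Q_\Xi(x)+\Ent(\Xi).
\]
The index $\Xi$ is symmetric in $x$ and $x^*$. By the Nishimori property we may therefore replace $x$ by $x^*$ in every term other than $\log Z_\Xi$. After rearranging,
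\begin{equation}\label{coding}
\mathcal I|\Lambda|\ge\E\iota^+(A^+)+\E\sum_{a\in A^-\cup M\cup S}c_a^--\E\log Z_\Xi-\Ent(\Xi).
\end{equation}

For fixed $\xi$, integrating out $W_a$ for $a\in S$ replaces $e^{-H_a}$ in $Z_\xi$ by the constant $\exp(\beta^2m_{[a]}^2)$. If we then drop the constraints outside $V$, the sum factorizes over $A^-+B$ and $V$. Thus
\[
\log Z_\xi\preceq G^-(A^-)+\beta^2\sum_Sm_{[a]}^2+\log Z_{V,M}(m),
\]
where the ratio of the exponentials is taken to be $0$ if $Z_\xi=0$. By Gaussian concentration, $\log Z_{V,M}(m)-\E_W\log Z_{V,M}(m)$ is $C'n|M|$-subgaussian; we set it to $0$ if $m$ is not attainable. By Lemma~\ref{select}, both steps hold in expectation at $\xi=\Xi$, at a cost $C'n^{5/6}(\E|\Gamma|+1)$. Insert them and Proposition~\ref{FPbound} into \eqref{coding}. The claim follows from \eqref{trivial}, \eqref{trunc}, \eqref{local} and $\beta^2=2nh(1+\theta)$.
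\end{proof}

\begin{proof}[Proof of Proposition~\ref{patch}]
Drop the signs and let $p=\P(0\in A)$.

\emph{One piece.} Let $U$ be a random set independent of $(\omega,x)$, with $\P(v\in U)=u$ for all $v$. Put $T=\partial(A\cap U)$ and $F=(A\cap U)\setminus T$. By Lemma~\ref{props}(i),
\[
G(F)=G(A)-G(A\setminus U)-\big[G(A)-G(A\setminus T)\big].
\]
We condition on $U$ and apply Lemma~\ref{select} with index $A$. By (iii),
\[
\E G(A\setminus U)\le\E\sum_{v\in A\setminus U}\nabla_vG(A)+\Ent(A)=(1-u)\E G(A)+\Ent(A).
\]
By (iii) for an order in which $T$ comes last, $G(A)-G(A\setminus T)\preceq G(\Lambda)-G(\Lambda\setminus T)$ for fixed sets. Combining this with (iv), we get
\begin{equation}\label{piece}
\E G(F)\ge u\E G(A)-\E\sum_{v\in T}\pi_v-3\Ent(A).
\end{equation}

\emph{The patchwork.} Take independent copies $(\omega^j,x^j,A_j)$ for $j\le J+1$, and redefine $A_{J+1}=\Lambda$. Let $U_j=\Lambda\setminus\bigcup_{i<j}A_i$, which has density $u_j=(1-p)^{j-1}$. Define $T_j,F_j$ from $A_j,U_j$ as above. The sets $A_j\cap U_j$ partition $\Lambda$. With $\bA=(A_1,\dots,A_J)$, let $\omega^{\bA}$ be the disorder equal to $\omega^j$ on $A_j\cap U_j$.

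For a deterministic tuple, $\omega^{\bA}$ has the law of $\omega$. So (i) and (ii) give $\sum_jG(F_j;\omega^j)\preceq G(\Lambda;\omega^{\bA})$. Passing from $\bA$ to another deterministic tuple $\bA'$ resamples at most $\sum_j|A_j\triangle A'_j|$ sites. By (v), Lemma~\ref{chain} applies to $G(\Lambda;\omega^{\bA})-G(\Lambda;\omega^{J+1})$, divided by $C'\sqrt n$. Using $\alpha_d(\ell)\le\eta\sqrt n$, we obtain for the random tuple
\[
\sum_{j\le J+1}\E G(F_j;\omega^j)\le\E G(\Lambda)+J\Ent(A)+C'\eta n\big(\E|\partial A|+\ell^{d-1}\big).
\]
We bound the left side from below by \eqref{piece}, which is also valid for $A_{J+1}=\Lambda$. Since $1-u_{J+1}=p\sum_{j\le J}u_j$ and $\sum_{j\le J}u_j\ge1$, this and \eqref{entropy} yield
\[
\E G(A)-p\E G(\Lambda)\le\sum_{j\le J+1}\E\sum_{v\in T_j}\pi_v^j+\big(C'\eta+o(1)\big)n\big(\E|\partial A|+\ell^{d-1}\big),
\]
where $\pi^j$ is the price in copy $j$.

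Now $T_j\subseteq(\partial A_j\cap U_j)\cup(A_j\cap\partial U_j)$, the set $U_j$ is independent of copy $j$, and
\[
\E|\partial U_j|\le3^d(j-1)(1-\gamma)^{j-2}\,\E|\partial A| .
\]
Summing over $j$ gives the bracket in the statement, whose last term comes from $j=J+1$. Finally, (v) and Lemma~\ref{chain} give $\E\sum_Ac_v\ge p|\Lambda|\E c_0-C'\eta n(\E|\partial A|+\ell^{d-1})$. Subtracting the bound on $\E G(A)$ finishes the proof.
\end{proof}

\subsection{Proof of the lemmas}\label{lemmas}

\begin{proof}[Proof of Lemma~\ref{finite}]
Let $\Delta$ be a cube of side $\lfloor L/4\rfloor$, and let $\Delta'$ be a translate with $\Delta+B$ and $\Delta'+B$ disjoint. Let $\Sigma$ be the set of sites that belong both to a cell of $\Delta$ and to a cell outside $\Delta$. For $a\in\Delta$ put
\[
u_a^-=\E[X_a^*|Y_\Delta],\qquad u_a^+=\E[X_a^*|Y_\Delta,x^*_\Sigma],\qquad\zeta^a=\E\|u_a^+\|^2-\E\|u_a^-\|^2 ,
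\]
and let $\zeta_L$ be the average of the $\zeta^a$. Use the same notation in $\Delta'$. By the I-MMSE relation \cite{GSV},
\[
\frac{\mathrm d}{\mathrm d\lambda}I(x^*_\Sigma;Y_\Delta)=\frac{\mathrm d}{\mathrm d\lambda}\big[I(x^*;Y_\Delta)-I(x^*;Y_\Delta|x^*_\Sigma)\big]=\frac n4|\Delta|\zeta_L .
\]
The observations from cells avoiding $\Sigma$ are independent of $x_\Sigma^*$. Each of the $O(L^{d-1})$ other cells adds at most $\beta^2\E\|X_0^*\|^2/2$ to $I(x^*_\Sigma;Y_\Delta)$. This gives the first claim.

On the torus and on $\Z^d$ alike, $u_a^+$ is also the conditional mean of $X_a^*$ given all of $Y$ and the signal on all cells outside $\Delta$. So $\E r_a=\E\|\E[X_a^*|Y]\|^2$ and $q_n$ both lie between $\E\|u_a^-\|^2$ and $\E\|u_a^+\|^2$. This gives the second claim.

Finally, $\E r_ar_{a'}=\E\|\E[X_a^*\otimes X_{a'}^*|Y]\|^2$. The inner conditional mean equals $\E[u_a^+\otimes X_{a'}^*|Y]$, which is within $C'(\sqrt{\zeta^a}+\sqrt{\zeta^{a'}})$ of $u_a^-\otimes u_{a'}^-$ in $L^2$. The last two factors are independent. Averaging over $a,a'$ gives the third claim.
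\end{proof}

\begin{proof}[Proof of Lemma~\ref{plant}]
We construct disjoint sets $T_I$ of deterministic sizes, arranged in levels, together with i.i.d.\ uniform signs $s_I$. Each $T_I$ is determined by the signs of earlier levels. It lies in $A$ if $s_I=1$, and in $A^c$ if $s_I=-1$. We then put
\[
e_I=|T_I|^{-1/2}\one_{T_I},\qquad b=\kappa\sum_Is_Ie_I,\qquad S=\sum_I|T_I|^{1/2},
\]
and the identities for the sums of $b$ follow.

For $d=1$ take a single interval $T$ of $\lfloor\ell\rfloor$ sites. Let $A=T$ if its sign is $1$, and $A=\emptyset$ otherwise.

For $d=2$ we may round $\ell$ down to the form $16^{2k}$. For $0\le j<k$, the indices of level $j$ are the intervals $I$ of length $\ell_j=16^{-j}\ell$ that partition $[0,\ell)$. Let $\sigma_j=\ell_j/\sqrt k$, and define
\[
y_j(u)=\frac1{\sqrt k}\sum_{I\text{ of level}<j}s_I\operatorname{dist}(u,\R\setminus I),\qquad A=\{(u,v)\in\Z^2:0\le u<\ell,\ -\ell\le v\le y_k(u)\}.
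\]
The increment $y_k(u+1)-y_k(u)$ has mean zero and variance at most one, so $\E|\partial A|\le C\ell$.

For $I$ of level $j$, let $T_I$ consist of the points $(u,v)$ with $u$ among the $\ell_j/2$ integers of the middle half of $I$, and $1\le v-\lfloor y_j(u)\rfloor\le\lfloor\sigma_j/8\rfloor$. For such a point,
\[
s_I\big(y_{j+1}(u)-v\big)\ge\sigma_j/8,\qquad\text{while}\qquad|y_{j'}(u)-y_{j+1}(u)|\le\sigma_j/30\quad\text{for all }j'>j .
\]
So $T_I$ lies on the required side of the graph of $y_k$. It is also disjoint from the sets of later levels, since $1/30+1/128<1/8$. All these sets fit in $[0,\ell)\times[-\ell,\ell]$, which embeds in $\Lambda$. Finally,
\[
S\ge c\sum_{j<k}\frac\ell{\ell_j}\sqrt{\ell_j\sigma_j}=c\,\ell\,k^{3/4}.
\]

We turn to the coupling. Let $z\sim\mathcal N(0,1)$ have distribution function $\Phi$, and let $s$ be an independent uniform sign. Let $\mathcal T$ be the increasing map that sends the law of $z+\kappa s$ to $\mathcal N(0,1)$. Then
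\[
\E|\mathcal T(z+\kappa s)-(z+\kappa s)|=\int\Big|\frac{\Phi(t+\kappa)+\Phi(t-\kappa)}2-\Phi(t)\Big|\,\mathrm dt\le\frac{\kappa^2}2\int|\Phi''|\le\kappa^2 .
\]
Define
\[
g^{(j)}=g+\sum_{I\text{ of level}\ge j}\big(\mathcal T(g\cdot e_I+\kappa s_I)-g\cdot e_I\big)e_I,\qquad g'=g^{(0)} .
\]
Since $g$ is independent of the signs, $\E\|g+b-g'\|_1\le\kappa^2S$.

We claim that $g^{(j)}$ is standard Gaussian given the signs of levels below $j$. This is clear when the sum is empty, and we proceed by downward induction. Condition on the signs of levels below $j$. Then the $e_I$ of level $j$ form a fixed orthonormal family. By the induction hypothesis, $g^{(j+1)}$ is standard Gaussian and independent of the signs of level $j$. By disjointness, $g^{(j+1)}\cdot e_I=g\cdot e_I$ at level $j$. So $g^{(j)}$ is obtained from $g^{(j+1)}$ by replacing these coordinates with i.i.d.\ standard Gaussians that are independent of the orthogonal component. This proves the claim, and $j=0$ gives the lemma.
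\end{proof}

\begin{proof}[Proof of Lemma~\ref{select}]
Let $p_\xi=\P(\Xi=\xi)$. Then $\E[p_\Xi e^{Z_\Xi}]\le\sum_\xi p_\xi\E e^{Z_\xi}\le1$, and Jensen's inequality gives the first claim. For the second, apply the first to $tZ_\xi-t^2v_\xi$ and optimize over $t>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{props}]
(i) Cells with indices at distance at least $2$ are disjoint, and no cell contains two sites at distance at least $2$. Both claims follow from the form of the posterior.

(ii) and (iii). Let $\mathsf p$ denote densities under the model, and $\mathsf p_0$ densities under pure noise. Then $e^{G^-(A)}=\mathsf p(Y_A)/\mathsf p_0(Y_A)$, which gives (ii) for $G^-$. For $G^+$, (ii) holds pointwise by the chain rule. For $v\in A\subseteq A'$, the quantity $\exp(\nabla_vG(A)-\nabla_vG(A'))$ equals
\[
\frac{\mathsf p(Y_v\,|\,Y_{A_{<v}})}{\mathsf p(Y_v\,|\,Y_{A'_{<v}})}\quad\text{for }G^-,\qquad\qquad
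\frac{\P(x_v^*\,|\,Y,x^*_{(A'_{\le v})^c})}{\P(x_v^*\,|\,Y,x^*_{(A_{\le v})^c})}\quad\text{for }G^+ .
\]
Each ratio has mean one given the conditioning in its denominator. The product over $T$ is therefore a martingale, in increasing order of $v$ for $G^-$ and in decreasing order for $G^+$.

(iv) For $G^-$, averaging over $x$ turns $\exp\{G^-(\Lambda)-\beta^2\sum_Tr_a\}$ into
\[
\sum_{x'}P(x')\exp\Big\{-\sum_{a\in\Lambda}H_a(x')-\beta^2\sum_{a\in T}X_a(x')\cdot X_a^*\Big\}.
\]
Its mean over $W_T$ is $\exp G^-(\Lambda\setminus T)$, and $\beta^2r_a\le\pi_a^-$ by \eqref{trunc}.

For $G^+$, the difference equals $-\log\P(x_T^*|Y)$. Since $x$ and $x^*$ are independent given $Y$, it is $\preceq-\sum_T\log Q(x_v^*|x_v)$ for any probability kernel $Q$. Let $Q$ multiply $x_v$ by a uniform sign, and then replace each coordinate by each of the two other symbols of $\{0,\pm\rho^{-1/2}\}$ with probability $\rho/2$. For the better sign, the number of disagreements with $x^*_v$ is at most $\rho\|x_v^*\mp x_v\|^2\le\rho n(2(1-\mu_v)+e_v)$. Hence
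\[
-\log Q(x_v^*|x_v)\le\log2+2\rho n+\rho n\log(2/\rho)\big(2(1-\mu_v)+e_v\big)\le\pi_v^+ .
\]

(v) As a function of $(x^*,W)$, $G^-(\Lambda)$ changes by at most $C'$ when one entry of $x^*$ changes, and it is $C'\sqrt{n|T|}$-Lipschitz in $W_T$. The claim for $G^-$ follows from the bounded-differences and Gaussian concentration inequalities. Next, $c_a^-=\beta^2\|X_a^*\|^2/2+\beta W_a\cdot X_a^*$. The first term, like $c_v^+$, is local and has bounded differences. The signed sums of the second term, and the change of its total under resampling, are centered Gaussian with variance at most $C'n|T|$ given the signals. Finally, $G^+(\Lambda)=G^-(\Lambda)+\sum_v(c_v^+-c_v^-)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{chain}]
Identify $\Lambda$ with a cube in $\Z^d$, and let $\mathrm{per}(A)$ be the number of boundary edges of $A$ in $\Z^d$. Then $\mathrm{per}(A)\le C(|\partial A|+\ell^{d-1})$. We claim that for a standard Gaussian field $g$,
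\begin{equation}\label{animal}
\E\max_{\emptyset\ne A\subseteq\Lambda}\frac{|\sum_{v\in A}g_v|}{\mathrm{per}(A)}\le C\alpha_d(\ell).
\end{equation}
For $d=1$ this follows from the maximal inequality for a random walk. For $d=2$ we use the Leighton--Shor bound in the form given in \cite{DW}, see also \cite{LS,T}: inequality \eqref{animal} holds when the maximum is taken over simply connected subsets of $[-\ell,\ell]^2$ that contain the origin. That maximum is $1$-Lipschitz in $g$, by the isoperimetric inequality. So allowing all $\ell^2$ positions of the origin costs only $C\sqrt{\log\ell}$. The oriented boundary of an arbitrary set splits into simple cycles. This writes $\one_A$ as a signed sum of indicators of simply connected sets of total perimeter $\mathrm{per}(A)$, and \eqref{animal} follows.

We now use the generic chaining tail bound together with Talagrand's majorizing measure theorem \cite[Chapter 2]{T}. They state that if the increments of $\Psi$ are subgaussian for the canonical metric of a centered Gaussian process $Z$, then $\sup\Psi-\inf\Psi\le C(\E\sup Z+u\cdot\mathrm{diam})$ with probability at least $1-2e^{-u^2}$.

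Take $Z(\bA)=\sum_j\sum_{v\in A_j}g^j_v$ with independent fields $g^j$. For each integer $m\ge1$, restrict to the tuples with $\sum_j|\partial A_j|\le m\ell^{d-1}$. By \eqref{animal}, $\E\sup Z\le C_Jm\,\alpha_d(\ell)\ell^{d-1}$. The diameter is at most $\sqrt{J\ell^d}\le C_J\alpha_d(\ell)\ell^{d-1}$. Replace $u$ by $u+m$ and take a union bound over $m$. With probability at least $1-Ce^{-u^2}$, all tuples then satisfy
\[
\Psi(\bA)\le C_J\alpha_d(\ell)\Big(\sum_j|\partial A_j|+(1+u)\ell^{d-1}\Big).
\]
Integrating over $u$ proves the lemma.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AHP} M.~Aizenman, M.~Harel and R.~Peled. Exponential decay of correlations in the 2D random field Ising model. \emph{J. Stat. Phys.} 180, 2020.

\bibitem{AW} M.~Aizenman and J.~Wehr. Rounding effects of quenched randomness on first-order phase transitions. \emph{Comm. Math. Phys.} 130, 1990.

\bibitem{BDM} J.~Barbier, M.~Dia, N.~Macris, F.~Krzakala, T.~Lesieur and L.~Zdeborov\'a. Mutual information for symmetric rank-one matrix estimation: A proof of the replica formula. \emph{NIPS}, 2016.

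\bibitem{BMR} J.~Barbier, N.~Macris and C.~Rush. All-or-nothing statistical and computational phase transitions in sparse spiked matrix estimation. \emph{NeurIPS}, 2020.

\bibitem{CZLZ} Y.~Chen, J.~Zhou, R.~Liu and H.-J.~Zhou. The stability of long-range order in disordered systems: A generalized Ding--Zhuang argument. arXiv:2507.11445, 2025.

\bibitem{CGFS} F.~Chung, R.~Graham, P.~Frankl and J.~Shearer. Some intersection theorems for ordered sets and graphs. \emph{J. Combin. Theory Ser. A} 43, 1986.

\bibitem{DHP} P.~Dario, M.~Harel and R.~Peled. Quantitative disorder effects in low-dimensional spin systems. \emph{Comm. Math. Phys.} 405, 2024.

\bibitem{DW} J.~Ding and M.~Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math. J.} 172, 2023.

\bibitem{DX} J.~Ding and J.~Xia. Exponential decay of correlations in the two-dimensional random field Ising model. \emph{Invent. Math.} 224, 2021.

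\bibitem{DZ} J.~Ding and Z.~Zhuang. Long range order for random field Ising and Potts models. \emph{Comm. Pure Appl. Math.} 77, 2024.

\bibitem{EK} A.~El Alaoui and F.~Krzakala. Estimation in the spiked Wigner model: A short proof of the replica formula. \emph{IEEE ISIT}, 2018.

\bibitem{FP} S.~Franz and G.~Parisi. Recipes for metastable states in spin glasses. \emph{J. Physique I} 5, 1995.

\bibitem{G} F.~Guerra. Sum rules for the free energy in the mean field spin glass model. \emph{Fields Inst. Commun.} 30, 2001.

\bibitem{GSV} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory} 51, 2005.

\bibitem{IM} Y.~Imry and S.-K.~Ma. Random-field instability of the ordered state of continuous symmetry. \emph{Phys. Rev. Lett.} 35, 1975.

\bibitem{IW} Y.~Imry and M.~Wortis. Influence of quenched impurities on first-order phase transitions. \emph{Phys. Rev. B} 19, 1979.

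\bibitem{KZ} F.~Krzakala and L.~Zdeborov\'a. On melting dynamics and the glass transition. II. Glassy dynamics as a melting process. \emph{J. Chem. Phys.} 134, 2011.

\bibitem{LS} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica} 9, 1989.

\bibitem{LM} M.~Lelarge and L.~Miolane. Fundamental limits of symmetric low-rank matrix estimation. \emph{Probab. Theory Related Fields} 173, 2019.

\bibitem{LKZ} T.~Lesieur, F.~Krzakala and L.~Zdeborov\'a. Constrained low-rank matrix estimation: Phase transitions, approximate message passing and applications. \emph{J. Stat. Mech.}, 2017.

\bibitem{T} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\end{thebibliography}

\end{document}
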